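\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asm}{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\mA}{\mathrm{A}}
\newcommand{\mF}{\mathrm{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\err}{\mathrm{err}}

\title{\LARGE\bf Sharp convergence rates of the moment-SoS hierarchy for exit location on polytopes}
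\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The moment-sum-of-squares hierarchy for the exit location of a diffusion is known to converge at a super-polynomial rate on the unit ball. We ask what happens on the hypercube and on other simple polytopes, and find an algebraic rate that is set by a single angle. If the largest dihedral angle $\omega$, measured in the metric of the noise, is obtuse, then the error at level $\ell$ is $\cO(\ell^{-4\pi/\omega})$, and this exponent is optimal. For Brownian motion on the hypercube and generic boundary data, the error has exact order $\ell^{-8}$ in every dimension $n\geq2$. The main tool is a Putinar-type Positivstellensatz with linear degree bound, in which the ratio between the maximum and the minimum of a polynomial is replaced by a local ratio.
\end{abstract}

\section{Introduction}

Expectations attached to a stopped diffusion are values of linear programs over measures, so they can be bounded by the moment-sum-of-squares (SoS) hierarchy. This has been used for exit times and for linear partial differential equations \cite{LP,BC}. For the exit location from a smooth domain, Henrion, Junca and Velasco \cite{HJV} proved convergence, and Schlosser, Tacchi and Lazarev \cite{STL} gave a polynomial rate. On the unit ball, Schlosser and Tacchi \cite{ST} reached a super-polynomial rate by combining the smoothness of the value function with Positivstellensätze tailored to the ball and the sphere.

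The hypercube has tailored Positivstellensätze as well \cite{LS,BS,GKV}. Does the super-polynomial rate survive there, and if not, what replaces it? We know of no rate, from above or from below, for this hierarchy on a domain with corners. The method of \cite{STL,ST} does not apply, since it approximates the value function in $C^2$, and second derivatives are in general unbounded at a corner. The recent optimal degree bounds \cite{B+,ZG} do not settle the question either. They concern polynomials of fixed degree and a uniform positivity margin. Here the degree grows, and the margin has to be concentrated near the faces of codimension two.

We answer the question for simple polytopes whose largest dihedral angle $\omega$ is obtuse, and for the hypercube with uncorrelated noise, where $\omega=\pi/2$. The error at level $\ell$ is $\cO(\ell^{-4\pi/\omega})$ (Theorem \ref{thm:upper}). The exponent cannot be improved, and for constant covariance, or in the plane, the bound is generically attained up to a constant factor (Theorem \ref{thm:lower}). The exponent depends neither on the drift nor on the dimension. Informally, polynomials of degree $\ell$ resolve the distance $h=\ell^{-2}$ from a corner, the unresolved singularity has size $h^{\pi/\omega}$, and the process reaches it with probability of order $h^{\pi/\omega}$.

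The closest earlier result comes from the $p$-version of the finite element method, whose squared energy error on polygons has the same exponent \cite{BSK,BG}. That is a best approximation problem in a Hilbert space. The hierarchy instead requires pointwise inequalities for a polynomial and its second derivatives, together with algebraic certificates for them. We obtain the inequalities from barrier functions and the certificates from a new Positivstellensatz (Theorem \ref{thm:psatz}).

\section{Notation}

The polynomials of degree at most $d$ in $\vx\in\R^n$ form the space $\R_d[\vx]$. For $\vp=(p_1,\dots,p_m)$, the truncated quadratic module $\cQ_\ell(\vp)$ consists of the sums $\sigma_0+\sum_i\sigma_ip_i$ in which the $\sigma_i$ are SoS and every term has degree at most $2\ell$. The interior of a set $\bX$ is $\mathring\bX$. We write $a\lesssim b$ for $a\le Cb$, $a=\cO(b)$ for $|a|\lesssim b$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Constants $c,C>0$ may depend on the data of the problem, on exponents, on orders of derivatives and on constants in the hypotheses. They never depend on the point $\vx$, on the degrees $d,D,\ell$ or on the scales $h,s,t$.

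\section{Preliminaries}

\subsection{Simple polytopes and tempered weights}

Throughout, $\bX=\{p_1\ge0,\dots,p_m\ge0\}\subset\R^n$ is a full-dimensional simple polytope. Thus the $p_i$ are affine, the sets $\bX_i:=\bX\cap\{p_i=0\}$ are the distinct facets, and each vertex lies on exactly $n$ of them. We scale so that $p_i\le\frac12$ on $\bX$. A \emph{ridge} is a nonempty set $\bX_a\cap\bX_b$ with $a\ne b$. For $\vx,\vx'\in\bX$ put
\[
\delta(\vx,\vx'):=\max_i\Big|\sqrt{p_i(\vx)}-\sqrt{p_i(\vx')}\Big|\gtrsim|\vx-\vx'|,\qquad
\rho(\vx):=\min_{a\ne b}\,(p_a(\vx)+p_b(\vx)).
\]
For $n\ge2$, the function $\rho$ is comparable to the distance to the union of the ridges.

\begin{dfn}[Tempered weight]
Let $d,M\ge1$ be integers. A function $W:\bX\to(0,\infty)$ is \emph{$(d,M)$-tempered} if
\[
W(\vx)\le M\,(1+d\,\delta(\vx,\vx'))^M\,W(\vx')\qquad\text{for all }\vx,\vx'\in\bX.
\]
We say \emph{$d$-tempered} when $M$ does not depend on $d$.
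\end{dfn}

Examples are $d^{-2}+p_i$ and $d^{-2}+\rho$. The property is preserved under sums, products, real powers, passing to a comparable function, and increasing $d$.

For a vertex $V$ let $I_V:=\{i:p_i(V)=0\}$. On the parallelepiped $\bR_V:=\{0\le p_i\le1,\ i\in I_V\}\supset\bX$ we use the coordinates $y_i:=p_i=\sin^2(\theta_i/2)$, $i\in I_V$. Functions on $\bR_V$ become functions of $\theta\in\R^n$ that are even and $2\pi$-periodic in each variable. Among them, the polynomials of degree at most $D$ in each $y_i$ are the trigonometric polynomials of bandwidth $D$.

Fix $c_0>0$ so small that the sets $O_V:=\{p_k>c_0\text{ for all }k\notin I_V\}$ cover $\bX$, and put $\bK_V:=O_V\cap\bR_V\subset\bX$. A point outside $\bX$ lies outside some $\bR_V$, so the open sets $O_V\cup(\R^n\setminus\bR_V)$ cover $\R^n$. Let $(\chi_V)$ be a smooth partition of unity subordinate to this cover. For a function $f$ on $\bX$, the product $\chi_Vf$ extends by zero to $\bR_V$ without loss of smoothness.

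Given a $(d,M)$-tempered $W$, we define on $\bR_V$, with angles taken in $[0,\pi]^n$,
\[
W_V(\theta):=\sup_{\vx\in\bK_V}W(\vx)\,(1+d|\theta-\theta(\vx)|)^{-M}.
\]
Since $\delta(\vx,\vx')\lesssim|\theta(\vx)-\theta(\vx')|$ for $\vx\in\bK_V$ and $\vx'\in\bX$, we have
\begin{equation}\label{eq:WV}
\begin{gathered}
W\le W_V\ \text{on }\bK_V,\qquad W_V\lesssim W\ \text{on }\bX,\qquad \sup_\bX W\lesssim d^{2M}\inf_{\bR_V}W_V,\\
W_V(\theta)\le(1+d|\theta-\theta'|)^MW_V(\theta')\quad\text{for all }\theta,\theta'\in\R^n.
\end{gathered}
\end{equation}

\subsection{Weighted polynomial inequalities}

The next two lemmas follow a familiar pattern, see \cite{MT} for doubling weights in one variable. We prove them in the form that we need. Let $\Phi(t):=\big(\frac{\sin(dt/2)}{d\sin(t/2)}\big)^2$, and for $y=\sin^2(\theta/2)$ and $y'=\sin^2(\theta'/2)$ set
\[
J_d(y,y'):=1-(1-\Phi(\theta-\theta'))(1-\Phi(\theta+\theta')).
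\]
This expression is even in $\theta$ and in $\theta'$, so it is a polynomial of degree at most $2d$ in each of $y,y'$. For $\theta,\theta'\in[0,\pi]$ it satisfies
\begin{equation}\label{eq:J}
J_d(y,y)=1,\qquad 0\le J_d\le1,\qquad J_d(y,y')\lesssim(1+d|\theta-\theta'|)^{-2}.
\end{equation}

\begin{lem}\label{lem:markov}
Let $W$ be $d$-tempered and let $f$ be a polynomial of degree $\cO(d)$ with $|f|\le W$ on $\bX$. Then $|\partial_\vx^\alpha f|\lesssim d^{2|\alpha|}W$ on $\bX$, and $|\partial_{\theta_i}^kf|\lesssim d^kW$ on $\bK_V$ for $i\in I_V$.
\end{lem}

\begin{proof}
Starting from a point of $\bK_V$, we stay in $\bX$ if we change $\theta_i$ by at most a fixed $c$. For $W=1$ the claims therefore follow by iterating two classical inequalities \cite[Section 5.1]{BE}. These are Markov's inequality on a segment, and the bound $\max_{|t|\le c'}|T'|\lesssim d\max_{|t|\le c}|T|$ for $c'<c$ and trigonometric polynomials $T$ of bandwidth $\cO(d)$.

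In general, fix $\vx$ and let $J:=\prod_{i=1}^mJ_d(p_i(\cdot),p_i(\vx))$. By \eqref{eq:J} we have $J(\vx)=1$, and $|J|\le1$ and $|fJ^M|\lesssim W(\vx)$ on $\bX$. Apply the unweighted case to $J$ and $fJ^M$, and differentiate $f=(fJ^M)J^{-M}$ at $\vx$.
\end{proof}

\begin{lem}\label{lem:jackson}
For $f\in C(\bX)$ there are polynomials $f_D\in\R_{nD}[\vx]$, $D\geq 1$, with the following properties. The hypotheses are to hold on $\bK_V\cap\mathring\bX$ for all $V$ and $i\in I_V$, and the conclusions hold on $\bX$.
\begin{enumerate}
\item[(a)] Let $f\in C^\infty(\bX)$, let $W$ be $d$-tempered, and let $|\partial^j_{\theta_i}f|\lesssim W$ for $0\le j\le k$. Then $|\partial_\vx^\alpha(f-f_D)|\lesssim D^{2|\alpha|-k}W$ for $D\ge d$ and $2|\alpha|<k$.
\item[(b)] Let $n\ge2$, $1\le\lambda\le2$, $f\in C^\infty(\mathring\bX)$, and let $|\partial^j_{y_i}f|\lesssim(y_i+\rho)^{\lambda-14}$ for $0\le j\le14$. Then $|f-f_D|\lesssim D^{-2\lambda}(1+D^2\rho)^{-5}$ for $D\ge26$.
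\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi$ be a real even Schwartz function whose Fourier transform equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Let $S_i$ be convolution with $D\psi(D\,\cdot)$ in $\theta_i$. It reproduces algebraic polynomials in $\theta_i$ and trigonometric polynomials of bandwidth $D/2$. Numbering $I_V$ as $1,\dots,n$, we set $f_D:=\sum_VS_1\cdots S_n(\chi_Vf)$.

Suppose that $\Lambda(\theta)\lesssim(1+D|\theta-\theta'|)^C\Lambda(\theta')$ for all $\theta,\theta'$. Then each $S_i$ maps functions that are $\cO(\Lambda)$ to functions that are $\cO(\Lambda)$. Since $1-S_1\cdots S_n=\sum_iS_1\cdots S_{i-1}(1-S_i)$, it suffices to bound $(1-S_i)(\chi_Vf)$ by a suitable $\Lambda$ of this kind.

(a) We have $|\partial_{\theta_i}^k(\chi_Vf)|\lesssim W_V$. When $\theta_i$ is increased by $t$, the function $\chi_Vf$ differs from its Taylor polynomial of degree $k-1$ in $t$ by $\cO(|t|^k(1+d|t|)^MW_V(\theta))$. So we can take $\Lambda=D^{-k}W_V$, which settles $\alpha=0$. For other $\alpha$, apply Lemma \ref{lem:markov} to $f_{2^{j+1}D}-f_{2^jD}$ and sum over $j\ge0$.

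(b) Let $\rho_V$ be the minimum of $y_a+y_b$ over distinct $a,b\in I_V$. Then $\rho\le\rho_V$ on $\bX$ and $\rho_V\lesssim\rho$ on $\bK_V$. By continuity it suffices to consider an interior point $y$ of $\bR_V$. Let $\varphi(s)$, $s\geq 0$, be the value of $\chi_Vf$ when $y_i$ is replaced by $s$, extended by zero for $s>1$. Let $\rho_0$ be the value of $\rho_V$ at $s=0$. Then $|\varphi^{(14)}(s)|\lesssim(s+\rho_0)^{\lambda-14}$.

Let $T$ be the Taylor polynomial of $\varphi$ of degree $13$ at $s_0:=y_i+D^{-2}$, and let $s'\ge0$. For $s$ between $s_0$ and $s'$, the quantity $|s'-s|^{13}(s+\rho_0)^{\lambda-14}$ is largest at $s=s_0$. When $s'<s_0$, this holds because $(s-s')/(s+\rho_0)$ and $(s+\rho_0)^{\lambda-1}$ are nondecreasing. Hence
\[
|\varphi(s')-T(s')|\lesssim|s'-s_0|^{14}(s_0+\rho_0)^{\lambda-14}.
\]
For $s'=\sin^2((\theta_i+t)/2)$ we have $|s'-s_0|\lesssim(1+D|t|)^2\sqrt{s_0}/D$, and $T(s')$ has bandwidth $13$ in $t$. Since $s_0+\rho_0\ge D^{-2}+\rho_V$, we can take
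\[
\Lambda=D^{-14}(D^{-2}+\rho_V)^{\lambda-7}\le D^{-2\lambda}(1+D^2\rho_V)^{-5}.\qedhere
\]
\end{proof}

\section{Exit location estimation}

Let $n\ge2$ and $\vx_0\in\mathring\bX$. For a Brownian motion $(Z_t)$, consider
\[
dX_t=\vf_0(X_t)\,dt+\mF(X_t)\,dZ_t,\qquad X_0=\vx_0,
\]
and let $\tau$ be the hitting time of $\partial\bX$. The quantity to be computed is $v^\star(\vx_0):=\mathbb E\,g(X_\tau)$. Our hypotheses on the data are those of \cite{ST}.

\begin{asm}\label{asm:data}\leavevmode
\begin{enumerate}
\item[\bf 1.1] The function $g$ and the entries of $\vf_0$ and $\mF$ are polynomials.
\item[\bf 1.2] The matrix $\mA=(a_{ij}):=\frac12\mF\mF^\top$ is positive definite on $\bX$.
\end{enumerate}
\end{asm}

Let $L:=\sum_{i,j}a_{ij}\partial_{x_i}\partial_{x_j}+\vf_0\cdot\nabla$ be the generator (\cite{HJV} uses the opposite sign), and let $L^*$ be its formal adjoint. As a function of the starting point, $v^\star$ is the unique solution in $C(\bX)\cap C^\infty(\mathring\bX)$ of $Lv=0$, $v|_{\partial\bX}=g$, and it belongs to $H^1(\mathring\bX)$ \cite[Chapter 8]{GT}. We write $u:=v^\star-g$, so that $Lu=-Lg$ and $u|_{\partial\bX}=0$.

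The hierarchy of \cite{HJV}, with one boundary constraint per facet, reads
\begin{equation}\label{eq:sdp}
\begin{aligned}
v^\star_\ell(\vx_0):=\sup_{v\in\R_{2\ell}[\vx]}\quad&v(\vx_0)\\
\text{s.t.}\quad&Lv\in\cQ_\ell(\vp),\\
&g-v\in\cQ_\ell(\vp,-p_k)\quad\text{for }k=1,\dots,m.
\end{aligned}
\end{equation}
Every feasible $v$ satisfies
\begin{equation}\label{eq:sub}
Lv\ge0\ \text{on }\bX,\qquad v\le g\ \text{on }\partial\bX.
\end{equation}
By the maximum principle, the error $\err_\ell:=v^\star(\vx_0)-v^\star_\ell(\vx_0)$ is therefore nonnegative.

Write $|\nabla p|_\vx^2:=\nabla p^\top\mA(\vx)\nabla p$. For a ridge $\bX_a\cap\bX_b$ and $\vx\in\bX$, the dihedral angle $\omega_{ab}(\vx)\in(0,\pi)$ in the metric of the noise, and the largest such angle, are given by
\[
\cos\omega_{ab}(\vx)=-\frac{\nabla p_a^\top\mA(\vx)\nabla p_b}{|\nabla p_a|_\vx|\nabla p_b|_\vx},\qquad
\omega:=\max_{\text{ridges}}\ \max_{\vx\in\bX_a\cap\bX_b}\omega_{ab}(\vx)<\pi.
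\]
For Brownian motion these are the Euclidean dihedral angles.

\begin{asm}\label{asm:angle}
One of the following holds.
\begin{enumerate}
\item[\bf 2.1] $\omega>\pi/2$.
\item[\bf 2.2] $\bX=[-1,1]^n$ and $\mA$ is constant and diagonal, so that $\omega=\pi/2$.
\end{enumerate}
\end{asm}

\section{A Positivstellensatz on simple polytopes}

The polynomials certified in \cite{ST} have a bounded ratio between maximum and minimum. For those that we have to certify, this ratio is a power of the degree. The next theorem, valid for all $n\geq1$, shows that it suffices to control the ratio at the scale $1/d$ of the metric $\delta$.

\begin{thm}\label{thm:psatz}
For every $M$ there is $C=C(\vp,M)\in\N$ such that, for all $d$, every $(d,M)$-tempered polynomial $q\in\R_d[\vx]$ belongs to $\cQ_{Cd}(\vp)$.
\end{thm}

\begin{proof}
Let $W:=q$.

\emph{Step 1: splitting.} We claim that there is $C_1\in\N$ such that every $f\in\R_D[\vx]$ with $D\ge d$ and $|f|\le W$ on $\bX$ can be written as
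\begin{equation}\label{eq:split}
f=\sum_Vf^V,\qquad\deg f^V\le C_1D,\qquad|f^V|\le W_V\ \text{on }\bR_V.
\end{equation}
Take a box containing all $\bR_V$. Let $\beta_V$ be the Bernstein polynomial of $\chi_V$ on this box, of degree $k$ in each variable, and let $f^V:=\beta_Vf$. Then $\sum_V\beta_V=1$ and $0\le\beta_V\le1$ on the box, which gives the bound on $\bK_V$. The set $\bR_V\setminus\bK_V$ has positive distance from the support of $\chi_V$, so Hoeffding's inequality gives $\beta_V\le2ne^{-ck}$ there. Chebyshev's growth bound and \eqref{eq:WV} give $|f|\le e^{CD}\max_\bX W\lesssim e^{CD}d^{2M}W_V$ on $\bR_V$. Taking for $k$ a large multiple of $D$ proves the claim.

\emph{Step 2: a reserve of localized squares.} Let $\kappa:=M+n$. Let $K\ge2\kappa$ be an integer, to be fixed at the end. Until then all constants are independent of $K$. Put $N:=(2nC_1+3)Kd$, and let $\Gamma_V\subset\bR_V$ be the Chebyshev grid of points with all $\theta_i\in\{\pi(2k-1)/(2N):1\le k\le N\}$. Define
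\[
J_V(\vx,\xi):=\prod_{i\in I_V}J_d(p_i(\vx),p_i(\xi)),\qquad
\Omega:=K^{-n}\sum_V\sum_{\xi\in\Gamma_V}W_V(\xi)\,J_V(\cdot,\xi)^{2\kappa}.
\]
The degree of $\Omega$ is at most $4\kappa nd$, whatever $K$ is. The grid has spacing $\asymp1/(Kd)$, so \eqref{eq:WV} and \eqref{eq:J} give, on $\bX$,
\[
0\le\Omega\lesssim K^{-n}\sum_VW_V\sum_{\xi\in\Gamma_V}(1+d|\theta-\theta(\xi)|)^{M-4\kappa}\lesssim W.
\]
Fix $c_1>0$, independent of $K$, such that $q_1:=q-c_1\Omega$ satisfies $W/2\le q_1\le W$ on $\bX$.

\emph{Step 3: an approximate square root.} Lemma \ref{lem:markov} and the chain rule give $|\partial^j_{\theta_i}\sqrt{q_1}|\lesssim d^j\sqrt W$ on $\bK_V$. Apply Lemma \ref{lem:jackson}(a) with $k=n+1$, $D=Kd$ and the weight $d^{n+1}\sqrt W$. We obtain $q_2\in\R_{nKd}[\vx]$ with $|\sqrt{q_1}-q_2|\lesssim K^{-n-1}\sqrt W$. The polynomial $f:=q_1-q_2^2$ has degree at most $2nKd$, and $|f|\lesssim K^{-n-1}W$. By \eqref{eq:split}, $f=\sum_Vf^V$ with
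\[
\deg f^V\le2nC_1Kd,\qquad|f^V|\le C_2K^{-n-1}W_V\ \text{on }\bR_V.
\]

\emph{Step 4: absorbing the residual.} Let $l_\xi=\prod_{i\in I_V}l_{\xi,i}(y_i)$ be the Lagrange basis of $\Gamma_V$. For fixed $\vx$, the polynomial $\xi\mapsto f^V(\xi)J_V(\vx,\xi)^{2\kappa}$ has degree less than $N$ in each coordinate $y_i$. We interpolate it on $\Gamma_V$ and evaluate at $\xi=\vx$. Since $J_V(\vx,\vx)=1$, this gives $f^V=\sum_\xi f^V(\xi)J_V(\cdot,\xi)^{2\kappa}l_\xi$. Hence we have the exact identity
\begin{equation}\label{eq:certificate}
q=q_2^2+\sum_V\sum_{\xi\in\Gamma_V}J_V(\cdot,\xi)^{2\kappa}\Big(c_1K^{-n}W_V(\xi)+f^V(\xi)\,l_\xi\Big).
\end{equation}
Now fix $K\ge2^nC_2/c_1$. Each bracket is then a nonnegative combination of $1$ and $2^n\pm l_\xi$.

We have $l_{\xi,i}=\frac1N\big(1+2\sum_{k=1}^{N-1}\cos k\theta_i(\xi)\cos k\theta_i\big)$, so $|l_{\xi,i}|\le2$ on $[0,1]$. By the Markov--Lukács theorem, $4-l_{\xi,i}^2=\sigma p_i+\sigma'(1-p_i)$ with SoS polynomials $\sigma,\sigma'$ of degree at most $2N$. By Farkas' lemma, $1-p_i\in\cQ_1(\vp)$. Numbering $I_V$ as $1,\dots,n$, the identity
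\[
2^{n+1}(2^n\pm l_\xi)=(2^n\pm l_\xi)^2+\sum_{i=1}^n4^{n-i}\,l_{\xi,1}^2\cdots l_{\xi,i-1}^2\,(4-l_{\xi,i}^2)
\]
turns \eqref{eq:certificate} into a certificate of degree $\cO(d)$.
\end{proof}

\begin{rem}
Approximating smooth square roots and absorbing the residual is an idea used in \cite{BR,ZG}, and squared kernels on the hypercube appear in \cite{GKV}. The last identity is a standard telescoping argument, see \cite[Lemma 3.1]{ZG}. The new step is the localized interpolation \eqref{eq:certificate}, which absorbs the residual where it occurs instead of charging it to a constant.
\end{rem}

\section{Barrier functions and convergence rate}

In \cite{ST}, an approximation of $v^\star$ is made strictly feasible by a small multiple of one fixed function. We replace that function by a barrier which depends on the degree and is concentrated near the ridges.

Fix a ridge $\bX_a\cap\bX_b$. With $\hat p_a:=p_a/|\nabla p_a|_\vx$ and $\hat p_b:=p_b/|\nabla p_b|_\vx$, define the smooth function
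\[
\zeta=re^{\mathrm i\vartheta}:=\frac{\hat p_a+\hat p_b}{2\sin(\omega_{ab}/2)}+\mathrm i\,\frac{\hat p_a-\hat p_b}{2\cos(\omega_{ab}/2)}\qquad\text{on }\bX.
\]
Then $r\asymp p_a+p_b$ is comparable to the distance to the ridge, and $|\vartheta|\le\omega_{ab}/2$, with equality on the two facets. For $h\geq0$ write $\zeta+h=Re^{\mathrm i\Theta}$. Then $R\ge\max(h,r)$, $R\le h+r$ and $|\Theta|\le|\vartheta|$. The gradients of $\operatorname{Re}\zeta$ and $\operatorname{Im}\zeta$ are orthonormal for $\mA(\vx)$ up to $\cO(r)$. So for a smooth function $G$ of a complex variable,
\begin{equation}\label{eq:chain}
L[G(\zeta+h)]=\Delta G+\cO\big(r|\nabla^2G|+|\nabla G|+|G|\big),
\end{equation}
and the same holds for $L^*$. For $1<\lambda\le2$ and $0<|\mu-\lambda|\le\frac12$ let
\[
\phi_\mu(\vartheta):=\frac{2\cos\mu\vartheta}{\cos(\mu\pi/2\lambda)}-1,\qquad\text{so that}\qquad
\phi_\mu\Big(\pm\frac{\pi}{2\lambda}\Big)=1,\quad\Delta(r^{\pm\mu}\phi_\mu)=-\mu^2r^{\pm\mu-2}.
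\]

\begin{lem}\label{lem:barrier}
Let $1<\lambda\le2$, $\lambda<\mu\le\lambda+\frac12$ and $C_0\ge0$. There are $\varepsilon_0,r_0>0$ such that, for $0<h\le r_0$, the functions
\begin{align*}
H&:=r^\lambda\cos\lambda\vartheta+r^\mu\phi_\mu(\vartheta),\\
B^{ab}_h&:=R^{-\lambda}\Big(\cos\lambda\Theta+\varepsilon_0(h/R)^{1/2}\phi_{\lambda+1/2}(\Theta)+R^{1/2}\phi_{\lambda-1/2}(\Theta)\Big)
\end{align*}
satisfy the following at all points of $\bX$ with $0<r\le r_0$ and $|\vartheta|\le\frac\pi{2\lambda}+C_0r$:
\begin{gather*}
H\gtrsim r^\mu,\qquad-LH\gtrsim r^{\mu-2},\qquad B_h^{ab}\gtrsim h^{1/2}R^{-\lambda-1/2},\\
-LB_h^{ab}\asymp-L^*B_h^{ab}\asymp h^{1/2}R^{-\lambda-5/2}+R^{-\lambda-3/2}.
\end{gather*}
\end{lem}

\begin{proof}
Near the angles $\pm\pi/2\lambda$ each $\phi$ is at least $\frac12$, and on the rest of the range the cosine is bounded below by a positive constant. Hence, if $r_0$ and $t_1,t_2\ge0$ are small,
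\[
\cos\lambda\vartheta+t_1\phi_{\mu_1}(\vartheta)+t_2\phi_{\mu_2}(\vartheta)\ge\tfrac12(t_1+t_2)-\lambda C_0r
\]
for the exponents $\mu_1,\mu_2$ that occur, and likewise for $\Theta$. This gives the lower bounds for $H$ and $B_h^{ab}$. By \eqref{eq:chain}, $-LH=\mu^2r^{\mu-2}+\cO(r^{\lambda-1})$, and both $-LB_h^{ab}$ and $-L^*B_h^{ab}$ equal
\[
\varepsilon_0(\lambda+\tfrac12)^2h^{1/2}R^{-\lambda-5/2}+(\lambda-\tfrac12)^2R^{-\lambda-3/2}+\cO(R^{-\lambda-1}).
\]
The remainders are absorbed when $r_0$ is small.
\end{proof}

Call $\lambda$ \emph{admissible} if $1<\lambda<2$ and $\lambda\le\pi/\omega$, or if $\lambda=2$ and Assumption 2.2 holds. Since $\omega_{ab}\le\omega+\cO(r)$, the angle condition in Lemma \ref{lem:barrier} then holds on all of $\bX$ for a suitable $C_0$. The following regularity estimate is proved in the Appendix.

\begin{lem}\label{lem:reg}
If $\lambda$ is admissible, then $u$ satisfies the hypothesis of Lemma \ref{lem:jackson}(b). Moreover, $|u|\lesssim\rho^\lambda$ if $\lambda<2$, and $u\in C^{1,1/2}(\bX)$ if $\lambda=2$.
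\end{lem}

\begin{thm}\label{thm:upper}
Under Assumptions \ref{asm:data} and \ref{asm:angle}, for all large $\ell$,
\[
0\le v^\star(\vx_0)-v^\star_\ell(\vx_0)\lesssim\ell^{-4\pi/\omega}.
\]
If only Assumption \ref{asm:data} holds and $\omega\le\pi/2$, then $\err_\ell=\cO(\ell^{-8+\varepsilon})$ for every $\varepsilon>0$.
\end{thm}

\begin{proof}
It suffices to show $\err_\ell=\cO(\ell^{-4\lambda})$ for every admissible $\lambda$. For large $d$ put $h:=d^{-2}$ and $\rho_h:=h+\rho$, and consider the $d$-tempered weights
\[
W_0:=h^{1/2}\rho_h^{-\lambda-1/2},\qquad W_2:=h^{1/2}\rho_h^{-\lambda-5/2}.
\]

\emph{Step 1: approximating the solution.} Let $u_D$ be the polynomials given by Lemmas \ref{lem:reg} and \ref{lem:jackson}(b). We claim that on $\bX$
\begin{equation}\label{eq:residual}
|u-u_d|\lesssim h^{2\lambda}W_0,\qquad|E|\lesssim h^{2\lambda}W_2,\quad\text{where }E:=L(g+u_d).
\end{equation}
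The first bound follows from $|u-u_d|\lesssim h^\lambda(h/\rho_h)^5$. For the second, Lemma \ref{lem:markov} gives
\[
|\partial_\vx^\alpha(u_{2D}-u_D)|\lesssim D^{4-2\lambda}(1+D^2\rho)^{-5}\qquad\text{for }|\alpha|\le2.
\]
Let $0<\varepsilon<1$. We sum over $D=2^jd$ and use $E=L(u_d-u)$. Wherever $\rho\gtrsim\varepsilon h$, this gives
\[
|E|\le C_\varepsilon h^{\lambda-2}(h/\rho_h)^5\le C_\varepsilon h^{2\lambda}W_2.
\]
To reach the ridges we use that $E$ is a polynomial of degree $\cO(d)$. With $S:=\max_\bX|E|/W_2$, Lemma \ref{lem:markov} gives $|\nabla E|\lesssim SW_2/h$. For $\vx\in\bX$, the point $\vx':=\vx+\varepsilon h(\vx_0-\vx)$ has $\rho(\vx')\gtrsim\varepsilon h$, and $W_2\asymp W_2(\vx)$ on the segment between them. Thus $S\le C'_\varepsilon h^{2\lambda}+C\varepsilon S$, with $C$ independent of $\varepsilon$. A small fixed $\varepsilon$ proves \eqref{eq:residual}.

\emph{Step 2: the barrier.} Fix a smooth $w$ with $w\ge1$ and $-Lw\ge1$ on $\bX$, for instance a multiple of $C'-e^{Cx_1}$ with $C$ and then $C'$ large. Let $\eta\ge0$ be a smooth cutoff that equals $1$ near $0$, such that $\eta(p_a+p_b)$ is supported where $r<r_0$. Put
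\[
B:=\sum_{\text{ridges}}\eta(p_a+p_b)\,B_h^{ab}+C_1w.
\]
The terms of $LB$ that contain derivatives of $\eta$ are $\cO(1)$. So for a large fixed $C_1$, Lemma \ref{lem:barrier} gives
\begin{equation}\label{eq:B}
B\gtrsim1+W_0,\qquad-LB\asymp W_2+\rho_h^{-\lambda-3/2},\qquad B(\vx_0)\lesssim1.
\end{equation}
In particular, $-LB$ is $d$-tempered.

So is $B$. To see this, let $\vx,\vx'\in\bX$ and $T:=1+d\,\delta(\vx,\vx')$, and fix a ridge. On the segment $\vx+t(\vx'-\vx)$, $0\le t\le1$, we have $T^{-2}R(\vx)\lesssim R\lesssim T^2R(\vx)$. Moreover $|\vx'-\vx|\lesssim T\sqrt h$, and $|p_i(\vx')-p_i(\vx)|\lesssim T^2\sqrt{hR(\vx)}$ for $i=a,b$. Therefore
\[
|\partial_t\zeta|\lesssim T^3\sqrt{hR(\vx)},\qquad|\partial_tB_h^{ab}|\lesssim R^{-\lambda-1}|\partial_t\zeta|\lesssim T^9W_0(\vx).
\]
All other terms of $\partial_tB$ are $\cO(1)$. With \eqref{eq:B} we get $B(\vx')\lesssim T^9B(\vx)$.

\emph{Step 3: approximating the barrier.} On $\bK_V$ we have $|\partial^j_{\theta_i}\zeta|\lesssim R^{1-j/2}$ for $j\ge1$. This is trivial if $j\ge2$ or $R\gtrsim1$. Otherwise $a,b\in I_V$, and it follows from $|\partial_{\theta_i}y_i|\le\sqrt{y_i}$. The derivatives of order $k$ of $B_h^{ab}$ with respect to $\zeta$ and $\bar\zeta$ are $\cO(R^{-\lambda-k})$. By the chain rule, $|\partial_{\theta_i}^jB|\lesssim\rho_h^{-\lambda-5/2}$ for $j\le5$. Lemma \ref{lem:jackson}(a) with $k=5$ and $D=Kd$ now yields a polynomial $\tilde B$ with
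\[
|B-\tilde B|\lesssim K^{-5}W_0,\qquad|L(B-\tilde B)|\lesssim K^{-1}W_2,
\]
uniformly in $K$. We fix $K$ so large that these errors are at most $B/2$ and $-LB/2$, respectively.

\emph{Step 4: the certificates.} Let
\[
v:=g+u_d-C_2h^{2\lambda}\tilde B,
\]
a polynomial of degree $\cO(d)$. For a large fixed $C_2$, \eqref{eq:residual} and \eqref{eq:B} give
\begin{align*}
Lv&=E-C_2h^{2\lambda}L\tilde B\asymp-h^{2\lambda}LB&&\text{on }\bX,\\
g-v&=u-u_d+C_2h^{2\lambda}\tilde B\asymp h^{2\lambda}B&&\text{on }\partial\bX.
\end{align*}
Thus $Lv$ is $d$-tempered, and Theorem \ref{thm:psatz} gives $Lv\in\cQ_{Cd}(\vp)$.

Each facet $\bX_k$ is a simple polytope in its hyperplane, defined by those $p_i$ for which $\bX_i\cap\bX_k$ is a ridge. The remaining $p_i$ with $i\neq k$ are positive on $\bX_k$, so the metric of the facet is comparable to $\delta$. Hence Theorem \ref{thm:psatz} applies to $g-v$ on $\bX_k$. It shows that $g-v\in\cQ_{Cd}(\vp)+p_kf$ for some $f$ of degree $\cO(d)$. Since $4f=(f+1)^2-(f-1)^2$, we get $g-v\in\cQ_{Cd}(\vp,-p_k)$ after enlarging $C$.

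So $v$ is feasible for \eqref{eq:sdp} when $d=\lfloor\ell/C\rfloor$. Finally,
\[
v^\star(\vx_0)-v(\vx_0)=(u-u_d)(\vx_0)+C_2h^{2\lambda}\tilde B(\vx_0)\lesssim h^{2\lambda}=d^{-4\lambda}.\qedhere
\]
\end{proof}

\section{Optimality of the convergence rate}

We first show that an error committed near a ridge is felt at $\vx_0$. Let $\vx^*$ be a point in the relative interior of a ridge $\bX_a\cap\bX_b$. Choose affine coordinates $(\vz,\xi)\in\R^2\times\R^{n-2}$ centred at $\vx^*$, with $\vz=(p_a,p_b)$. For $n=2$ the variable $\xi$ is absent. We scale $\xi$ so that $\{\vz=0,\ |\xi|\le2\}$ is a small neighbourhood of $\vx^*$ in the relative interior of the ridge. Let $\nu\in(1,2]$ be such that $\omega_{ab}\ge\pi/\nu$ on this neighbourhood.

Let $\zeta_0(\vz)$ be the linear function obtained by freezing the coefficients of $\zeta$ at $\vx^*$. Take smooth probability densities $\varphi_1(\vz)$ and $\varphi_2(\xi)$ with small supports around $\zeta_0^{-1}(3/2)$ and $0$, and put
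\[
\langle f\rangle(s):=\iint f(s\vz,\xi)\,\varphi_1(\vz)\varphi_2(\xi)\,d\vz\,d\xi,\qquad0<s\le s_0.
\]
If $s_0$ is small, this average only involves points of
\[
\bU_s:=\{s\le r\le2s,\ |\vartheta|\le\pi/4\nu,\ |\xi|\le1/2\}.
\]
If $f$ is a polynomial, then $\langle f\rangle$ is a polynomial in $s$ of degree at most $\deg f$.

\begin{lem}\label{lem:propagation}
For small $s_0$ and $0<s\le s_0$ the following hold.
\begin{enumerate}
\item[(a)] If $e\in C^\infty(\mathring\bX)$, $e\ge0$ and $Le\le0$, then $\langle e\rangle(s)\lesssim s^{-\nu}e(\vx_0)$, uniformly in $e$.
\item[(b)] If $Lg>0$ on $\bX$, then $\langle u\rangle(s)\gtrsim s^\nu$.
\end{enumerate}
\end{lem}

\begin{proof}
We use the functions of Lemma \ref{lem:barrier} with $\nu$ in place of $\lambda$ and with $\mu=\nu+\frac12$. For small $r_0$ let
\begin{gather*}
\bU:=\{\vx\in\mathring\bX:\ r<r_0,\ |\vartheta|<\pi/2\nu,\ |\xi|<2\},\\
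\Psi:=(1-|\xi|^2)\,r^\nu\cos\nu\vartheta-r^\mu\phi_\mu(\vartheta).
\end{gather*}
Both $L\Psi$ and $L^*\Psi$ equal $\mu^2r^{\mu-2}+\cO(r^{\nu-1})$, so they are positive on $\bU$. On $\bU_s$ we have $\Psi\gtrsim s^\nu$.

Where $|\xi|=2$ and $r>0$, we have $\Psi\le-H<0$. On the lateral boundary of $\bU$, which lies in $\{|\vartheta|=\pi/2\nu\}\cup\bX_a\cup\bX_b$, we have $|\vartheta|=\pi/2\nu+\cO(r)$. There $\Psi\le Cr^{\nu+1}-\frac12r^\mu<0$ for $r>0$. In particular,
\[
\mathbf C:=\{\vx\in\overline\bU:\ r\ge r_0/2,\ \Psi\ge0\}
\]
is a compact subset of $\mathring\bX$.

(a) Let $\Psi_s:=\Psi-c\,s^{2\nu}B_s^{ab}$. For a small fixed $c$ we have $\Psi_s>0$ on $\bU_s$. By Lemma \ref{lem:barrier}, $L^*\Psi_s>0$ on $\bU$ and $L^*\Psi_s\gtrsim s^{\nu-2}$ on $\bU_s$. Also $\Psi_s<0$ on $\partial\bU\cap\{r<r_0\}$, including the ridge.

Kato's inequality, obtained by smoothing the convex function $t\mapsto t^+$, states that $L^*(\Psi_s^+)\ge1_{\{\Psi_s>0\}}L^*\Psi_s$ as distributions on $\bU$. Let $\eta=\eta(r)\geq0$ be a cutoff that equals $1$ for $r\le r_0/2$ and vanishes near $r_0$. The supports of $\eta$ and $\Psi_s^+$ meet in a compact subset of $\bU$, so we may test with $\eta e$. Using $Le\le0$,
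\[
s^{\nu-2}\int_{\bU_s}e\lesssim\int_\bU\Psi_s^+L(\eta e)\le\int_\bU\Psi_s^+\big(2\nabla\eta^\top\mA\nabla e+e\,L\eta\big)\lesssim\int_{\mathbf C}e.
\]
The last step is an integration by parts. It uses that, on $\{r\ge r_0/2\}$, the function $\Psi_s^+$ is supported in $\mathbf C$ and is Lipschitz uniformly in $s$.

The weak Harnack inequality \cite[Theorem 8.18]{GT} bounds the integral of a nonnegative supersolution over a small interior ball by a multiple of its infimum over the concentric ball of half the radius. Along chains of balls it gives $\int_{\mathbf C}e\lesssim e(\vx_0)$. Since $\langle e\rangle(s)\lesssim s^{-2}\int_{\bU_s}e$, the claim follows.

(b) Here $Lu<0$, so $u>0$ in $\mathring\bX$. Thus $u\ge c\Psi$ on $\partial\bU$ for some $c>0$. By the maximum principle the same holds on $\bU$.
\end{proof}

\begin{thm}\label{thm:lower}
Let Assumptions \ref{asm:data} and \ref{asm:angle} hold, and let $\ell$ be large.
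\begin{enumerate}
\item[(i)] If $Lg>0$ on $\bX$, then $\err_\ell\gtrsim\ell^{-4\pi/\omega-\varepsilon}$ for every $\varepsilon>0$.
\item[(ii)] If $\mA$ is constant or $n=2$, then
\[
v^\star(\vx_0)-v^\star_\ell(\vx_0)\asymp\ell^{-4\pi/\omega}
\]
for all $g$ outside a proper linear subspace of $\R[\vx]$. This includes every $g$ with $Lg>0$ on $\bX$.
\end{enumerate}
\end{thm}

\begin{proof}
Polynomials with $Lg>0$ exist, by approximating $e^{Cx_1}$ in $C^2(\bX)$. Put $\lambda:=\pi/\omega$ and $h:=\ell^{-2}$. Let $v\in\R_{2\ell}[\vx]$ satisfy \eqref{eq:sub}, and let $\gamma>v^\star(\vx_0)-v(\vx_0)$. We have to bound $\gamma$ from below. The polynomial $P:=\langle v-g\rangle$ has degree $\cO(\ell)$, and Lemma \ref{lem:propagation}(a) for $e=v^\star-v$ gives
\begin{equation}\label{eq:oneD}
|\langle u\rangle(s)-P(s)|\lesssim\gamma s^{-\nu}\qquad\text{for }0<s\le s_0.
\end{equation}
Below we apply Lemma \ref{lem:markov} to intervals $[\sigma,s_0]$ with $\sigma\le h$, on which $h+s$ is $\ell$-tempered. By rescaling, the constants do not depend on $\sigma$.

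\emph{Step 1: the obtuse case.} Let Assumption 2.1 hold. Suppose that $\lambda\le\nu<2$ and
\begin{equation}\label{eq:twosided}
s^\nu\lesssim|\langle u\rangle(s)|\lesssim s^\lambda\qquad\text{for }0<s\le s_0.
\end{equation}
Put $\sigma:=C_1\gamma^{1/2\nu}$. For large $C_1$, \eqref{eq:oneD} shows that $P$ also satisfies \eqref{eq:twosided} on $[\sigma,s_0]$. Let $s_1:=c_1h^{(2-\lambda)/(2-\nu)}\le h$, and suppose that $2\sigma<s_1$. Lemma \ref{lem:markov} with the weight $(h+s)^\lambda$ gives $|P''|\lesssim h^{\lambda-2}$ on $[\sigma,h]$. Comparing $P$ with its linear interpolant at $\sigma$ and $2\sigma$, we obtain
\[
s_1^\nu\lesssim|P(s_1)|\lesssim\sigma^{\lambda-1}s_1+h^{\lambda-2}s_1^2=\sigma^{\lambda-1}s_1+c_1^{2-\nu}s_1^\nu,
\]
with constants independent of $c_1$. For small $c_1$ this yields $\sigma\gtrsim s_1^{(\nu-1)/(\lambda-1)}$. The same bound is trivial if $2\sigma\ge s_1$. Hence
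\begin{equation}\label{eq:gamma}
\gamma\gtrsim\ell^{-4\nu\kappa},\qquad\kappa:=\frac{(2-\lambda)(\nu-1)}{(2-\nu)(\lambda-1)}.
\end{equation}
If $Lg>0$, then \eqref{eq:twosided} holds by Lemmas \ref{lem:reg} and \ref{lem:propagation}(b). Choosing $\vx^*$ near a point where $\omega$ is attained, we can take $\nu$ arbitrarily close to $\lambda$. Then $\kappa$ is close to $1$, which proves (i) in this case.

\emph{Step 2: generic data in the obtuse case.} If $\mA$ is constant or $n=2$, the angle is constant along each ridge, and we can take $\nu=\lambda$. Then $\kappa=1$, and it remains to verify \eqref{eq:twosided}.

Let $\bar u(\vz):=\int u(\vz,\xi)\varphi_2(\xi)\,d\xi$, and let $\Delta_0$ be the Laplacian in $\zeta_0$. If $\mA$ is constant, every second-order term of $L-\Delta_0$ contains a $\xi$-derivative, which we move onto $\varphi_2$. This gives
\begin{equation}\label{eq:ubar}
\Delta_0\bar u=-\int(Lg)(\vz,\xi)\,\varphi_2(\xi)\,d\xi+\cO\Big(\sup_{|\xi|\le1}|\nabla u(\vz,\xi)|\Big).
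\end{equation}
If $n=2$, the same holds with an additional term $\cO(r|\nabla^2u|)$. Lemma \ref{lem:reg} and Schauder estimates on balls of radius $c\rho$ give $|\nabla u|+\rho|\nabla^2u|\lesssim\rho^{\lambda-1}$. So $\Delta_0\bar u$ is bounded.

In the conformal coordinate $\zeta_1:=\zeta_0^\lambda$, the function $\bar u$ is continuous on a closed half-disc and vanishes on the diameter. Its Laplacian is $\cO(|\zeta_1|^{2/\lambda-2})$, which lies in $L^p$ for some $p>2$ because $\lambda<2$. By odd reflection and $W^{2,p}$ regularity, $\bar u$ is a $C^1$ function of $\zeta_1$ near $0$. Therefore the limit
\[
c(g):=\lim_{s\to0}s^{-\lambda}\langle u\rangle(s)
\]
exists. It is linear in $g$, and it is positive if $Lg>0$ by Lemma \ref{lem:propagation}(b). Whenever $c(g)\ne0$, \eqref{eq:twosided} holds after decreasing $s_0$. Together with \eqref{eq:gamma} and Theorem \ref{thm:upper}, this proves (ii) in the obtuse case.

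\emph{Step 3: the hypercube.} Under Assumption 2.2 it suffices to prove (ii). We exclude the subspace of those $g$ for which $Lg$ vanishes on all ridges. Take $\nu=2$, and choose $\vx^*$ and $\varphi_2$ so that $\beta:=\int(Lg)(0,\xi)\varphi_2(\xi)\,d\xi\ne0$. The gradient of $u$ vanishes on the ridge and is $\frac12$-Hölder by Lemma \ref{lem:reg}. So \eqref{eq:ubar} gives $\Delta_0\bar u=-\beta+\cO(r^{1/2})$. The function
\[
u^\circ:=-\tfrac1\pi\operatorname{Re}(\zeta_0^2\log\zeta_0)-\tfrac14|\zeta_0|^2
\]
satisfies $\Delta_0u^\circ=-1$ and vanishes for $\vartheta=\pm\pi/4$. By the maximum principle, $|\bar u-\beta u^\circ|\lesssim H\lesssim r^2$ for small $r$, where $H$ is taken with $\lambda=2$ and $\mu=\frac52$. Thus
\[
\langle u\rangle(s)=\beta's^2\log(1/s)+\cO(s^2)\qquad\text{with }\beta'\ne0.
\]
Put $\sigma:=\gamma^{1/4}$ and suppose that $3\sigma\le h$. By \eqref{eq:oneD}, the polynomial $\tilde P:=P-\beta's^2\log(1/h)$ satisfies
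\[
\tilde P(s)=\beta's^2\log(h/s)+\cO(s^2)=\cO\big(h^{-1}(h+s)^3\big)\qquad\text{on }[\sigma,s_0].
\]
Lemma \ref{lem:markov} gives $|\tilde P''|\lesssim1$ on $[\sigma,h]$. Hence the second difference
\[
\tilde P(3\sigma)-2\tilde P(2\sigma)+\tilde P(\sigma)=2\beta'\sigma^2\log(h/\sigma)+\cO(\sigma^2)
\]
is $\cO(\sigma^2)$, so $h/\sigma$ is bounded. In all cases $\sigma\gtrsim h$, that is, $\gamma\gtrsim\ell^{-8}$.
\end{proof}

\begin{cor}\label{cor:cube}
Let $\bX=[-1,1]^n$, let Assumption \ref{asm:data} hold with constant $\mA$, and let $\varrho:=\max_{i\ne j}|a_{ij}|/\sqrt{a_{ii}a_{jj}}$ be the largest correlation of the noise. Then, for any polynomial drift and all $g$ outside a proper subspace,
\[
\err_\ell\asymp\ell^{-4\pi/\arccos(-\varrho)}.
\]
In particular, every exponent in $(4,8]$ occurs in every dimension $n\ge2$.
\end{cor}

\begin{proof}
On the ridges $\{x_i=\pm1,\ x_j=\pm1\}$, the cosine of the dihedral angle takes both values $\pm a_{ij}/\sqrt{a_{ii}a_{jj}}$. So $\omega=\arccos(-\varrho)$, Assumption \ref{asm:angle} holds, and Theorem \ref{thm:lower} applies.
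\end{proof}

\begin{rem}
For Brownian motion and $g=|\vx|^2$ we have $Lg=n$ and $v^\star(\vx_0)=|\vx_0|^2+n\,\mathbb E\tau$. So \eqref{eq:sdp} computes the mean exit time with an error of exact order $\ell^{-8}$ on the hypercube, and $\ell^{-4k/(k-2)}$ on a regular $k$-gon with $k\ge4$. The exponent decreases to $4$ as the polygon approaches the disc, although the rate on the disc itself is super-polynomial \cite{ST}.
\end{rem}

\begin{rem}
The lower bounds use only \eqref{eq:sub} and $\deg v\le2\ell$. They therefore hold for every kind of positivity certificate, including preorderings and trigonometric certificates as in \cite{ST}. In the setting of Theorem \ref{thm:lower}(ii), no other Positivstellensatz can gain more than a constant factor. The results also hold for the usual generators $1-x_i^2$ of the hypercube, because $2(1\pm x_i)=(1\pm x_i)^2+1-x_i^2$.
\end{rem}

\section{Conclusion}

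The super-polynomial rate on the ball does not carry over to the hypercube. There, and on simple polytopes with an obtuse angle, the optimal exponent is $4\pi/\omega$. The whole loss comes from approximating the value function by polynomial subsolutions. Certifying our subsolutions costs only a constant factor in the degree, because Theorem \ref{thm:psatz} allows a positivity margin that varies in space.

Some cases remain open. When $\omega\le\pi/2$ and Assumption 2.2 fails, as for an acute triangle, we only prove the rate $\cO(\ell^{-8+\varepsilon})$. When $n\ge3$ and $\mA$ is not constant, we determine the exponent but not possible logarithmic factors. Non-simple polytopes and curved facets are not covered, and we have not tracked how the constants depend on $n$.

\section*{Appendix}

We prove Lemma \ref{lem:reg}. Estimates of this kind are classical for polygons \cite{Gr}. We give a direct proof that covers all dimensions and variable coefficients.

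Fix $\vx\in\bK_V\cap\mathring\bX$ with coordinates $y$, fix $i\in I_V$, and put $t:=y_i+\rho(\vx)$. Let
\[
\bN:=\{y'\in\bR_V:\ |y'_j-y_j|<\varepsilon t\text{ for all }j\in I_V\}.
\]
Here $\varepsilon\le\frac14$ is a constant, so small that $\bN\subset\bX$ and $\bN$ meets no facet $\bX_k$ with $k\notin I_V$. In Steps 1 and 2 we find $q\in\R_2[\vx]$ that vanishes on the facets meeting $\bN$ and satisfies
\begin{equation}\label{eq:campanato}
|u-q|\lesssim t^\lambda,\qquad|Lq|\lesssim1\qquad\text{on }\bN.
\end{equation}

\emph{Step 1: the case $\lambda<2$.} For each ridge take $H$ from Lemma \ref{lem:barrier} with $\mu=\min(2,\lambda+\frac12)$. Then $-LH\gtrsim1$ and $H\ge0$ for $r\le r_0$, and $H\gtrsim1$ for $r=r_0$. The maximum principle gives $|u|\lesssim H\lesssim r^\lambda$ for $r\le r_0$. Hence $|u|\lesssim\rho^\lambda$ on $\bX$, and \eqref{eq:campanato} holds with $q=0$.

\emph{Step 2: the case $\lambda=2$.} Rescale the axes so that $\mA$ is the identity, and extend $u$ to $\R^n$ by odd reflections in the facets. Then $u\in H^1_{\mathrm{loc}}$ and $|\Delta u|\lesssim1+|\nabla u|$. Iterating the interior $W^{2,p}$ estimates \cite[Chapter 9]{GT} gives $u\in C^{1,1/2}$ and $\Delta u\in L^\infty$.

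Take a ball of radius $\asymp t$ that contains $\bN$ and is invariant under the reflections in the facets meeting $\bN$. On a fixed large ball, $u$ is a harmonic function plus the Newtonian potential of $\Delta u$. The part of the potential coming from the double of the small ball has gradient $\cO(t)$. The rest of $u$ is harmonic on the small ball, with third derivatives $\cO(1/t)$. So Taylor's formula gives a harmonic $q\in\R_2[\vx]$ with $|u-q|\lesssim t^2$ on the small ball.

Antisymmetrizing $q$ under these commuting reflections preserves both properties and makes $q$ vanish on the facets meeting $\bN$. The oscillation of $q$ on the ball is $\cO(t)$, so $Lq=\vf_0\cdot\nabla q=\cO(1)$. This proves \eqref{eq:campanato}.

\emph{Step 3: derivatives.} Let $w(\vz):=t^{-\lambda}(u-q)(y+t\vz)$. This function is defined on a box with sides $\asymp1$, is $\cO(1)$, and vanishes on those sides that come from facets. It solves a uniformly elliptic equation whose coefficients and right-hand side are polynomials of bounded degree and size. We claim that
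\begin{equation}\label{eq:w}
|\partial_{z_i}^jw(0)|\lesssim1\qquad\text{for }j\le14.
\end{equation}

Suppose first that $\bN$ meets $\bX_i$. Then $y_i<t/4$ and $\rho(\vx)>3t/4$, so $\bN$ meets no other facet. The Schauder estimates at a flat boundary \cite[Chapter 6]{GT} give \eqref{eq:w}.

Otherwise, difference quotients in $z_i$ preserve the boundary condition. Iterating Caccioppoli's inequality gives $\|\partial_{z_i}^kw\|_{L^2}\le C_k$ for all $k$, on the part of the box where $|\vz|_\infty\le\varepsilon/2$. There $w$ is also bounded in $C^{0,\alpha}$ for some $\alpha>0$, by the boundary Hölder estimate under an exterior cone condition \cite[Theorem 8.29]{GT}. For $0<s\le\varepsilon/2$ let $w_s(z_i)$ be the average of $w$ over $[0,s]^{n-1}$ in the other variables. On $|z_i|\le\varepsilon/2$ we have
\[
\|w_s-w_{s/2}\|_\infty\lesssim s^\alpha,\qquad\|w_s\|_{C^k}\lesssim\|w_s\|_{H^{k+1}}\lesssim s^{-n}.
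\]
Interpolation gives $\|w_s-w_{s/2}\|_{C^{14}}\lesssim s^{\alpha(1-14/k)-14n/k}$, and this exponent is positive for large $k$. Summing over dyadic $s$ proves \eqref{eq:w}.

Scaling back, $|\partial^j_{y_i}(u-q)(\vx)|\lesssim t^{\lambda-j}$. The quadratic polynomial $q$ is $\cO(1)$ on $\bN$, so all its derivatives are $\cO(t^{-2})$. Hence $|\partial^j_{y_i}u(\vx)|\lesssim t^{\lambda-14}$ for $j\le14$. \qed

\begin{thebibliography}{99}

\bibitem{BG} I. Babuška and B. Guo. Optimal estimates for lower and upper bounds of approximation errors in the $p$-version of the finite element method in two dimensions. \emph{Numer. Math.} 85:219--255, 2000.

\bibitem{BSK} I. Babuška, B. A. Szabó and I. N. Katz. The $p$-version of the finite element method. \emph{SIAM J. Numer. Anal.} 18:515--545, 1981.

\bibitem{BR} F. Bach and A. Rudi. Exponential convergence of sum-of-squares hierarchies for trigonometric polynomials. arXiv:2211.04889.

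\bibitem{BS} L. Baldi and L. Slot. Degree bounds for Putinar's Positivstellensatz on the hypercube. arXiv:2302.12558.

\bibitem{BC} D. Bertsimas and C. Caramanis. Bounds on linear PDEs via semidefinite optimization. \emph{Math. Program.} 108:135--158, 2006.

\bibitem{B+} A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

\bibitem{BE} P. Borwein and T. Erdélyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Second edition, Springer, 1983.

\bibitem{GKV} S. Gribling, E. de Klerk and J. C. Vera. Squared polynomial approximation kernels for the hypercube: improved error bounds and implications for Lasserre hierarchies. arXiv:2605.31496.

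\bibitem{Gr} P. Grisvard. \emph{Elliptic Problems in Nonsmooth Domains}. Pitman, 1985.

\bibitem{HJV} D. Henrion, M. Junca and M. Velasco. Moment-SOS hierarchy and exit time of stochastic processes. arXiv:2101.06009.

\bibitem{LP} J. B. Lasserre and T. Prieto-Rumeau. SDP vs.\ LP relaxations for the moment approach in some performance evaluation problems. \emph{Stoch. Models} 20:439--456, 2004.

\bibitem{LS} M. Laurent and L. Slot. An effective version of Schmüdgen's Positivstellensatz for the hypercube. arXiv:2109.09528.

\bibitem{MT} G. Mastroianni and V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. \emph{Constr. Approx.} 16:37--71, 2000.

\bibitem{ST} C. Schlosser and M. Tacchi. Specialized effective Positivstellensätze for improved convergence rates of the moment-SOS hierarchy. arXiv:2403.05934.

\bibitem{STL} C. Schlosser, M. Tacchi and A. Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436.

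\bibitem{ZG} Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976.

\end{thebibliography}
\end{document}
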